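# On the subdeterminants of matrices with the Edmonds-Johnson property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Hoffman-Kruskal type theorem for strong Chvátal rank 1. Let $A$ be an integral matrix with the Edmonds-Johnson property in which the entries of each row are relatively prime. Then $30S^{-1}$ is integral for every nonsingular square submatrix $S$ of $A$, and the constant 30 is best possible. If $A$ is also 3-connected, then $S^{-1}$ is half-integral or $|\det S|\in\{3,5\}$. The proof rests on a characterization of the Edmonds-Johnson property for linearly independent families of such rows. For matrices with such rows, we also characterize the property in two classes that are not totally half-modular: totally unimodular matrices with one added column, and totally $1/p$-modular matrices for odd primes $p$.

*Keywords:* integer programming, strong Chvátal rank, Edmonds-Johnson property, subdeterminants, group relaxation

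## 1. Introduction

Let $P\subseteq\mathbb R^n$ be a rational polyhedron and $P_I$ its integer hull. A *Chvátal inequality* for $P$ has the form $wx\ge\lceil\beta\rceil$, where $w$ is integral and $wx\ge\beta$ holds on $P$. These inequalities define the *Chvátal closure* $P'$. The *Chvátal rank* of $P$ is the number of closures needed to reach $P_I$. For an integral matrix $A$, consider the polytopes

$$b\le Ax\le c,\qquad l\le x\le u, \tag{1}$$

with $b,c,l,u$ integral. Their largest Chvátal rank, which is finite [8], is the *strong Chvátal rank* of $A$. If it is at most 1, then $A$ has the *Edmonds-Johnson property* (*EJ property*).

By the theorem of Hoffman and Kruskal (see [16]), $A$ has strong Chvátal rank 0 exactly when all its nonsingular square submatrices have integral inverses. No characterization is known for rank 1 [5, 10]. The known classes with the EJ property are:

- incidence matrices of bidirected graphs [12] and integral binet matrices [3];
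- transposed incidence matrices of bidirected graphs with no odd-$K_4$ [13];
- certain matrices obtained from incidence matrices or their transposes by doubling columns [7, 10, 11].

Call an integral matrix *totally $1/k$-modular* if $kS^{-1}$ is integral for every nonsingular square submatrix $S$. These are the $k$-regular matrices of Appa and Kotnyek [2]. As Del Pia, Musitelli and Zambelli [10] point out, all the classes above are totally half-modular. Gerards and Schrijver conjectured that two excluded minors characterize the EJ property among totally half-modular matrices. A special case was proved in [10], and Del Pia [9] recently disproved the conjecture.

In this line of work, small denominators are a hypothesis. To our knowledge, it was not known whether the EJ property itself bounds the denominators, or even the entries. We show that it does, independently of the dimension.

One normalization is necessary, since every matrix with one column has the EJ property. An integral vector is *primitive* if its entries have greatest common divisor 1. Deleting zero rows and dividing a row by a common divisor preserve the EJ property, so we consider matrices with primitive rows. We call $A$ *connected* or *3-connected* if the matroid of its rows and the unit vectors is so. Our main result is the following.

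**Theorem 1.** *Let $A$ be an integral matrix with primitive rows and the EJ property, and let $S$ be a nonsingular square submatrix of $A$.*

*(i) Each column of $S^{-1}$ becomes integral when multiplied by one of $2$, $3$, $5$. In particular, $A$ is totally $1/30$-modular and has entries in $\{0,\pm1,\pm2,\pm3,\pm5\}$.*

*(ii) If $A$ is connected and $5$ divides $\det S$, then $|\det S|=5$.*

*(iii) If $A$ is 3-connected, then $S^{-1}$ is half-integral or $|\det S|\in\{3,5\}$.*

All three primes occur. We will see that $(1\ \ 2)$, $(1\ \ 3)$ and

$$A_0:=\begin{pmatrix}1&2\\2&-1\end{pmatrix}$$

have the EJ property. So does their direct sum, which shows that 30 cannot be lowered.

The proof yields analogues of three classical properties of totally unimodular matrices. The last one corresponds to Ghouila-Houri's bicoloring theorem.

**Corollary 2.** *Let $A$ be an integral matrix with primitive rows and the EJ property, and let $P$ be defined by (1).*

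*(i) The polytope $30P$ is integral. Moreover, $P_I$ is defined by (1) and by Chvátal inequalities whose multipliers all lie in $\frac1p\mathbb Z$ for a single $p\in\{2,3,5\}$, with at most two nonzero multipliers when $p=5$.*

*(ii) If an integral point $x\in P$ is not optimal over $P_I$ for a linear objective, then there is a better integral point $x+g\in P$ with $\|g\|_\infty\le5$ and $\|Ag\|_\infty\le5$.*

*(iii) Every set of columns of $A$ can be split into two parts whose sums differ by at most $5$ in each row.*

We also characterize the EJ property in two classes that are not totally half-modular. The second theorem answers the question of Gerards and Schrijver with 2 replaced by any odd prime.

**Theorem 3.** *Let $A=(U\ \ d)$ have primitive rows, where $U$ is totally unimodular and $d$ is an integral column. Then $A$ has the EJ property if and only if all its subdeterminants have absolute value at most $3$.*

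**Theorem 4.** *Let $p$ be an odd prime and let $A$ be a totally $1/p$-modular matrix with primitive rows. If $p\ge5$, then $A$ has the EJ property if and only if it is totally unimodular. If $p=3$, then $A$ has the EJ property if and only if, up to permuting rows and columns,*

$$A=\begin{pmatrix}U_1&&&3d_1w_1\\&\ddots&&\vdots\\&&U_k&3d_kw_k\\0&\cdots&0&W_0\end{pmatrix}, \tag{2}$$

*where the $d_i$ are columns, the $w_i$ are rows, each $(U_i\ \ d_i)$ is totally unimodular, and so is the matrix formed by $W_0$ and $w_1,\dots,w_k$. Blocks may be empty.*

These results do not characterize the EJ property in general. In particular, we do not determine the excluded minors in the totally half-modular case.

### 1.1. Families of vectors and torsion circuits

As in [9], we work with finite families $E=(a_e)$ of row vectors in $\mathbb Z^n$. Such a family has the *EJ property* if $P'=P_I$ for every polyhedron $P=\{x: b_e\le a_ex\le c_e,\ e\in E\}$ with integral bounds. Thus $A$ has the EJ property if and only if the family $E(A)$ of its rows and the unit vectors does. "Independent" means linearly independent over $\mathbb Q$.

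For an independent family $B$, let

$$L(B)=\{(a_ex)_{e\in B}:x\in\mathbb Z^n\},\qquad G(B)=\Big\{\lambda\in(\mathbb Q/\mathbb Z)^B:\sum_{e\in B}\lambda_ea_e\in\mathbb Z^n\Big\}.$$

The finite group $G(B)$ is the group of multipliers of Gomory [14]. By lattice duality, $L(B)$ consists of the $y\in\mathbb Z^B$ with $\lambda y\in\mathbb Z$ for all $\lambda\in G(B)$. For $C\subseteq B$, we identify $G(C)$ with the elements of $G(B)$ supported on $C$. We write $o_B(e)$ for the order of the cyclic group $\{\lambda_e:\lambda\in G(B)\}$.

For a prime $p$, a *$p$-circuit* is an independent family that is minimally dependent modulo $p$. A *torsion circuit* is a $p$-circuit for some $p$. A torsion circuit of primitive vectors has at least two elements.

**Theorem 5.** *An independent family $B$ of primitive vectors has the EJ property if and only if the following hold.*

*(a) $o_B(e)\in\{1,2,3,5\}$ for every $e\in B$.*

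*(b) Distinct 3-circuits in $B$ are disjoint.*

*(c) Every 5-circuit in $B$ is a pair $\{e,f\}$ with $a_e\equiv\pm2a_f\pmod 5$.*

*(d) The binary matroid represented by $B$ modulo $2$ has no $F_7$, $M(K_5)$ or $R_{10}$ minor.*

Condition (d) comes from Seymour's sums of circuits theorem [17], in the polyhedral form of Barahona and Grötschel [4]. Their result treats the lattices of binary codes. Theorem 5 extends it to all lattices $L(B)$ with $B$ primitive.

Under (a), circuits for different primes are disjoint. Under (c), distinct 5-circuits are disjoint, because 5-circuits $\{e,f\}$ and $\{e,h\}$ would give $a_f\equiv\pm a_h\pmod 5$. Hence (a)–(c) imply

$$G(B)=G(B_0)\oplus G(C_1)\oplus\dots\oplus G(C_k), \tag{3}$$

where $C_1,\dots,C_k$ are the 3-circuits and 5-circuits in $B$, and $B_0$ consists of the other elements. Each $G(C_i)$ has order 3 or 5, and $2G(B_0)=0$.

The next theorem shows that a splitting (3) of a single independent set forces a separation of the whole family.

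**Theorem 6.** *Let $E$ be a family of primitive vectors with the EJ property. Let $C\subseteq E$ be a $p$-circuit with $p$ odd, and let $D\subseteq E$ be another torsion circuit such that $C\cup D$ is independent. Then $E$ has a partition $(X,Y)$ with $C\subseteq X$ and $D\subseteq Y$ such that $\operatorname{span}X\cap\operatorname{span}Y$ has dimension at most $1$. If $p=5$, the dimension can be taken to be $0$.*

These two theorems imply Theorem 1. Given $S$, let $B\subseteq E(A)$ consist of the rows that meet $S$ and the unit vectors of the columns that do not. View $B$ as a square matrix. Then $|G(B)|=|\det S|$, the rows of $B^{-1}$ generate $G(B)$, and $S^{-1}$ is a submatrix of $B^{-1}$. So (i) follows from (a). If $S^{-1}$ is not half-integral, then $B$ contains a $p$-circuit with $p\in\{3,5\}$. If also $|\det S|\ne p$, then by (3) it contains another torsion circuit. Both sides of the partition in Theorem 6 have at least two elements, so $A$ is not 3-connected, and it is not connected if $p=5$. This proves (ii) and (iii).

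In Section 2 we describe the Chvátal closure and find obstructions to the EJ property in dimensions two and three. Section 3 gives sufficient conditions. Theorems 5 and 6 are proved in Section 4, and the remaining results in Section 5. We follow [16] for polyhedra and [15] for matroids.

## 2. Chvátal closure

Write the constraints of $P$ as $a_ix\ge b_i$ with integral data, and let $s_i=a_ix-b_i$ be the slacks. It is standard that $P'$ is defined by these constraints and the inequalities

$$\sum_i\lambda_is_i\ge\rho(\lambda),\qquad \rho(\lambda):=\lceil\lambda b\rceil-\lambda b, \tag{4}$$

where $0\le\lambda_i<1$, the vector $\sum\lambda_ia_i$ is integral, and the $a_i$ with $\lambda_i>0$ are independent. Indeed, one takes a basic optimal dual solution and drops the integer parts. Note that $\rho(\lambda)\in[0,1)$ is the fractional part of the left-hand side at every integral point.

To *contract* $Z\subseteq E$ means to restrict the other vectors of $E$, as linear functions, to the lattice $\{x\in\mathbb Z^n:a_zx=0\text{ for all }z\in Z\}$. If $B$ is independent and $Z\subseteq B$, the group of the contracted family is the projection of $G(B)$ onto $B\setminus Z$.

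**Lemma 7.** *If $E$ has the EJ property, then $P'=P_I$ also when some bounds are infinite. The EJ property is preserved by deleting or contracting vectors, by changing their signs, and by dividing a vector by a common divisor of its entries.*

*Proof.* Let $P$ have some infinite bounds and let $\bar x\in P'$. Choose $\Delta$ at least as large as $|G(B)|$ for every independent $B\subseteq E$. Replace each infinite bound by an integral one with slack at least $\Delta$ at $\bar x$, and call the new polyhedron $Q$. Nonzero multipliers in (4) are at least $1/\Delta$, so $\bar x$ satisfies every inequality (4) that uses a new bound. Hence $\bar x\in Q'=Q_I\subseteq P_I$.

Deletion corresponds to infinite bounds, and division to bounds that are multiples of the divisor. Contraction corresponds to the bounds $b_z=c_z=0$. Here we use that every integral linear function on the smaller lattice extends to $\mathbb Z^n$. Sign changes are trivial. □

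For an independent family $B$, the EJ property depends only on $L(B)$. It says that every box in $\mathbb R^B$ with integral bounds has Chvátal rank at most 1 with respect to $L(B)$. Since $(P\times Q)'\subseteq P'\times Q'$, the property is preserved by direct sums.

**Lemma 8.** *Let $a,a'$ be independent primitive vectors, let $m,m'$ be positive integers, and let $\Delta=|G(\{a,a'\})|$. Suppose that $\{ma,m'a'\}$ has the EJ property.*

*(i) $\Delta\in\{1,2,3,5\}$. If $\Delta=5$, then $G(\{a,a'\})$ is generated by $(\frac15,\frac25)$ or by $(\frac15,-\frac25)$.*

*(ii) If $\Delta>1$ and $m>1$, then $\Delta=2$ and $m'=1$.*

*Proof.* We use the following fact. Suppose that $P'=P_I$ is full-dimensional and has a facet $wx\ge\delta$ with $w$ primitive. Then this facet is defined by a Chvátal inequality, so

$$\min_{x\in P}wx>\delta-1. \tag{5}$$

(i) By Lemma 7, $\{a,a'\}$ has the EJ property. Assume $\Delta\ge3$. As $a$ and $a'$ are primitive, both coordinate projections of $G(\{a,a'\})$ are injective. So this group is generated by $(1/\Delta,q/\Delta)$ for some $1\le q<\Delta$ coprime to $\Delta$. The corresponding lattice is

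$$L=\{(s,t)\in\mathbb Z^2:s+qt\equiv0\pmod\Delta\}.$$

Let $P$ be given by integral lower bounds on $ax$ and $a'x$, with slacks $s,t$. The slack vectors of the points of $\mathbb Z^n$ form a coset of $L$, and the bounds can be chosen to give any coset.

We claim that $q$ divides $\Delta+1$. Suppose not, and put $\alpha=\lceil\Delta/q\rceil$ and $\beta=\alpha q-\Delta$. Then $\alpha\ge2$ and $2\le\beta\le q-1$. The vectors $u=(q,-1)$ and $v=(-\beta,\alpha)$ form a basis of $L$. The function $\ell=(\alpha s+\beta t)/\Delta$ satisfies $\ell(u)=1$ and $\ell(v)=0$, so it is primitive with respect to $L$.

Choose the coset of $z=(q-1,\alpha-2)$, and consider a point $z-iu-jv$ with $i\ge1$. If its first coordinate is nonnegative, then $j\beta\ge(i-1)q+1$, so $j\ge i$. Its second coordinate is then at most $\alpha-2+i-i\alpha<0$. Thus $\ell\ge\ell(z)$ is valid for $P_I$. It defines a facet, because $z$ and $z+v$ are nonnegative. But

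$$\ell(z)=\frac{\Delta+\alpha\beta-\alpha-\beta}{\Delta}\ge1,$$

while the minimum of $\ell$ over $P$ is 0. This contradicts (5) and proves the claim.

Changing the sign of $a'$ shows that $\Delta-q$ also divides $\Delta+1$. The larger of $q$ and $\Delta-q$ lies strictly between $\Delta/2$ and $\Delta$, so it equals $(\Delta+1)/2$. The smaller is $(\Delta-1)/2$, and it therefore divides 2. Hence $\Delta=3$, or $\Delta=5$ and $q\in\{2,3\}$.

(ii) Since $m>1$, an integral bound on $max$ expresses the constraint $s\ge-(m-1)/m$. This admits the same integral points as $s\ge0$, but it allows $s=-1/2$.

If $\Delta\in\{3,5\}$, choose the sign of $a'$ so that $L$ is defined by $2s+t\equiv0\pmod\Delta$. Take the coset $2s+t\equiv\Delta-1$. Then $2s+t\ge\Delta-1$ defines a facet of $P_I$ through $(0,\Delta-1)$ and $(1,\Delta-3)$. The point $(-\frac12,0)\in P$ contradicts (5).

If $\Delta=2$ and $m'>1$, relax both constraints in this way and take the coset with $s+t$ odd. The facet $s+t\ge1$ and the point $(-\frac12,-\frac12)$ contradict (5). □

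**Lemma 9.** *An independent triple $B$ with $L(B)=\{y\in\mathbb Z^3:y_1\equiv y_2\equiv y_3\pmod3\}$ does not have the EJ property.*

*Proof.* Take the constraints $y_i\ge i$ for $i=1,2,3$. At a lattice point the three slacks are distinct modulo 3, so $s_1+s_2+s_3\ge3$ on $P_I$. Every nonzero $\lambda$ in (4) has $\lambda_1+\lambda_2+\lambda_3\ge1$ and $\rho(\lambda)\le\frac23$. So the point with all slacks equal to $\frac23$ lies in $P'\setminus P_I$. □

## 3. Sufficient conditions

The proof of the first lemma adapts the standard relation between split cuts and basic relaxations [1, 6].

**Lemma 10.** *Let $U$ be totally unimodular and $d$ integral, and assume that all subdeterminants of $(U\ \ d)$ have absolute value at most $3$. For integral $b,c,l,u$, let*

$$Q=\{(x,t):b\le Ux+dt\le c,\ l\le x\le u\}.$$

*Then every $(\bar x,\bar t)\in Q'$ is a convex combination of integral points of $Q$ whose last coordinate is $\lfloor\bar t\rfloor$ or $\lceil\bar t\rceil$. In particular, $(U\ \ d)$ has the EJ property.*

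*Proof.* The slices of $Q$ at integral values of $t$ are integral polytopes. After a translation, we may therefore assume $0<\bar t<1$. Write the constraints as $h_ix+d_it\ge b_i$, with slacks $s_i$ at $(\bar x,\bar t)$. Consider the system

$$\bar t(b_i-d_i)\le h_iy\le\bar t(b_i-d_i)+s_i\qquad\text{for all }i.$$

If it has a solution $y$, then $(y/\bar t,1)$ and $((\bar x-y)/(1-\bar t),0)$ lie in $Q$, and we are done.

Otherwise, Farkas' lemma gives $\varepsilon$ with

$$\sum_i\varepsilon_ih_i=0,\qquad \bar t\sum_i\varepsilon_i(b_i-d_i)>\sum_{\varepsilon_i<0}|\varepsilon_i|s_i .$$

By conformal decomposition we may take $\varepsilon$ to be a dependency of minimal support. By total unimodularity we may take its entries to be $0,\pm1$. Let $s^+$ and $s^-$ be the sums of the slacks with $\varepsilon_i=1$ and $\varepsilon_i=-1$. Put $\rho=-\sum\varepsilon_ib_i$ and $\delta=-\sum\varepsilon_id_i$. Then $s^+-s^-=\rho-\delta\bar t$, and so

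$$s^-<\bar t(\delta-\rho),\qquad s^+<(1-\bar t)\rho. \tag{6}$$

In particular, $0<\rho<\delta$.

Let $J$ be the support of $\varepsilon$. Choose $|J|-1$ independent columns of $(h_i)_{i\in J}$ and append $(d_i)_{i\in J}$. The cofactors of the last column are $\pm\varepsilon$, so the determinant is $\pm\delta$. Hence $\delta\le3$, and $\rho=\delta-1$ or $\rho=1$.

Since $\sum\varepsilon_i(h_i,d_i)=(0,-\delta)$, the multipliers $1/\delta$ and $(\delta-1)/\delta$ give the Chvátal inequalities

$$s^++(\delta-1)s^-\ge\rho,\qquad(\delta-1)s^++s^-\ge\delta-\rho.$$

By (6), the first is violated if $\rho=\delta-1$ and the second if $\rho=1$, a contradiction.

The last statement follows because rounding $\bar t$ respects integral bounds on $t$. □

**Lemma 11.** *The matrix $A_0$ has the EJ property.*

*Proof.* Let $P$ be defined by (1) with $A=A_0$. Rotation by a right angle permutes the normals $\pm(1,0)$, $\pm(0,1)$, $\pm(1,2)$, $\pm(2,-1)$.

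Pairs of normals with determinant $\pm2$ give inequalities (4) with normals in $\{0,\pm1\}^2$. Up to rotation, the only pair with a larger determinant is $(1,2),(2,-1)$. It gives the normals $(1,0),(1,1),(2,0),(2,1)$, and the last two inequalities are implied by sums of the first two. So $P'$ is defined by (1) and by Chvátal inequalities with normals in $\{0,\pm1\}^2$.

Suppose that $z$ is a fractional vertex of $P'$. If a constraint of (1) is tight at $z$, it defines a face $F$ of $P$ of dimension at most 1. Then $P'\cap F=F'=F_I$ (see [16, Section 23.1]), a contradiction.

So $z$ is determined by two Chvátal inequalities with normals in $\{0,\pm1\}^2$ and determinant $\pm2$. After a rotation and an integral translation, $z=(\frac12,\frac12)$ and these inequalities are $x_1+x_2\le1$ and $x_1-x_2\le0$. Thus $(1,1),(1,0)\notin P$.

As $z\in P$, the bounds allow both variables to range over $[0,1]$, the row $x_1+2x_2$ over $[1,2]$, and the row $2x_1-x_2$ over $[0,1]$. To exclude $(1,1)$ and $(1,0)$, the system must therefore contain $x_1+2x_2\le2$ and $2x_1-x_2\le1$. These imply $5x_1\le4$. So $x_1\le0$ on $P'$, a contradiction. □

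We now turn to the prime 2. Let $N$ be a binary matroid on $B$. Call a disjoint union of circuits of $N$ a *cycle*, and let $K$ be the set of $0,1$ vectors with even sum on every cycle. Barahona and Grötschel [4], building on Seymour [17], proved that $\operatorname{conv}K$ is defined by $0\le z\le1$ and

$$\sum_{e\in C}|z_e-\varepsilon_e|\ge1\qquad(C\text{ a cycle},\ \varepsilon\in\{0,1\}^C\text{ of odd sum}) \tag{7}$$

if and only if $N$ has no $F_7$, $M(K_5)$ or $R_{10}$ minor. They state this for the dual of $N$.

**Lemma 12.** *An independent family $B$ with $2G(B)=0$ has the EJ property if and only if it satisfies (d).*

*Proof.* Let $N$ be the matroid of $B$ modulo 2, so that $L(B)=K+2\mathbb Z^B$. For the unit box, the nontrivial inequalities (4) are exactly (7). This proves necessity.

Assume (d), and let $y$ lie in the Chvátal closure of a box $[b,c]$. Consider the random integers in $[b_e,c_e]$ with mean $y_e$, and let $I_e$ be the interval of their possible probabilities of being odd. Explicitly, $I_e$ consists of the $z\in[0,1]$ with

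$$|z-(b_e\bmod2)|\le y_e-b_e,\qquad|z-(c_e\bmod2)|\le c_e-y_e.$$

For $\varepsilon\in\{0,1\}$, put $m_e(\varepsilon)=\max_{z\in I_e}|z-\varepsilon|$. This number is 1 or the slack of a bound of parity $\varepsilon$. Hence (4) gives

$$\sum_{e\in C}m_e(\varepsilon_e)\ge1\quad\text{for all }(C,\varepsilon)\text{ as in (7)}. \tag{8}$$

We shrink the intervals to points, one at a time, preserving (8). To replace $I_e$ by $\{z\}$, we need

- $z\ge1-\sum_{j\in C-e}m_j(\varepsilon_j)$ for all $(C,\varepsilon)$ with $e\in C$ and $\varepsilon_e=0$;
- $z\le\sum_{j\in C'-e}m_j(\varepsilon'_j)$ for all $(C',\varepsilon')$ with $e\in C'$ and $\varepsilon'_e=1$.

By (8), each condition holds at some point of $I_e$. Two conditions of opposite type are compatible if the two sums add up to at least 1. If $\varepsilon$ and $\varepsilon'$ differ at some $j\in(C\cap C')-e$, this follows from $m_j(0)+m_j(1)\ge1$. Otherwise they define a vector of odd sum on the cycle $C\triangle C'$, and (8) applies. So a suitable $z\in I_e$ exists.

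In the end we obtain $z\in\prod I_e$ satisfying (7). Choose a random vector $k\in K$ with mean $z$. For each $e$, take a distribution on the integers of $[b_e,c_e]$ with mean $y_e$ and probability $z_e$ of being odd, and sample from it conditioned on having parity $k_e$. The result is a random point of $L(B)\cap[b,c]$ with mean $y$. □

## 4. Proof of Theorems 5 and 6

*Proof of Theorem 5.* Assume (a)–(d). By (3), $L(B)$ is the direct sum of $L(B_0)$ and the $L(C_i)$, so it suffices to treat each summand. Lemma 12 applies to $B_0$. Up to signs, a 3-circuit has the same lattice as the row $(1,\dots,1,3)$ together with all unit vectors but the last. Up to signs, a 5-circuit has the same lattice as the rows of $A_0$. These families have the EJ property by Lemmas 7, 10 and 11.

Conversely, assume that $B$ has the EJ property. For distinct $e,f\in B$, contract $B\setminus\{e,f\}$. Write the resulting pair as $\{ma,m'a'\}$ with $a,a'$ primitive, and let $\Delta=|G(\{a,a'\})|$. The group $H$ of this pair is the projection of $G(B)$ onto $\{e,f\}$. It is also the preimage of $G(\{a,a'\})$ under $(\lambda,\lambda')\mapsto(m\lambda,m'\lambda')$. Therefore

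$$o_B(e)=m\Delta,\qquad o_B(f)=m'\Delta,\qquad o_{B-f}(e)=m. \tag{9}$$

By Lemma 7, Lemma 8 applies to this pair. The same holds for every subfamily of $B$.

**Claim 1.** *For every $e\in B$, the number $o_B(e)$ is $1$ or a prime.*

Otherwise, replace $B$ by a minimal subfamily containing $e$ in which $o_B(e)$ is composite. Let $f\in B-e$. In (9), $m\Delta$ is composite and $m$ is not, so $\Delta>1$. By Lemma 8(i), $\Delta$ is prime, so $m>1$. By Lemma 8(ii), $\Delta=2$ and $m'=1$. Thus $o_B(f)=2$ for every $f\ne e$.

It follows that $2\lambda$ is supported on $e$ for every $\lambda\in G(B)$. Since $a_e$ is primitive, $2\lambda=0$. So $o_B(e)\le2$, a contradiction. ⋄

By Claim 1, $G(B)$ is a direct sum of elementary $p$-groups, and those for different primes have disjoint supports. The $p$-part is the space of dependencies of $B$ modulo $p$, divided by $p$.

**Claim 2.** *Conditions (a) and (c) hold.*

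If $o_B(e)=p$, then $e$ lies in a $p$-circuit $C$. The group $G(C)$ is generated by an element $\lambda$ of order $p$ and full support. For any two elements of $C$, equation (9) applied to $C$ gives $m=m'=1$ and $\Delta=p$. Hence $p\le5$ by Lemma 8(i).

If $p=5$, the same lemma shows that any two entries of $5\lambda$ have ratio $\pm2$ modulo 5. Three entries cannot have this property, because a product of two such ratios is $\pm1$. So $|C|=2$, and (c) holds. ⋄

**Claim 3.** *Condition (b) holds.*

Suppose that a 3-circuit $C$ meets another 3-circuit $C'$, and choose $C'$ with $C'\setminus C$ minimal. Let $\lambda,\lambda'$ generate $G(C),G(C')$, and fix $f\in C'\setminus C$.

We show that $\lambda$ and $\lambda'$ generate the elementary 3-group $G(C\cup C')$. It suffices to consider an element $\mu$ with $\mu_f=0$. If $\mu$ were not supported on $C$, its support would contain a 3-circuit $C''$ such that $C''\setminus C$ is a nonempty proper subset of $C'\setminus C$. As $C''$ is not a proper subset of $C'$, it meets $C$, contradicting the choice of $C'$. So $\mu$ is a multiple of $\lambda$.

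Choose $e\in C\setminus C'$ and $h\in C\cap C'$. In $C\cup C'$, contract all elements other than $e,f,h$. The group of the resulting triple is a plane over $\mathbb F_3$, defined by one equation with three nonzero coefficients. After sign changes, this contradicts Lemma 9. ⋄

Now (3) holds. The elements outside $B_0$ are coloops modulo 2, so (d) follows from Lemma 12 applied to $B_0$. □

*Proof of Theorem 6.* Theorem 5 applies to every independent subfamily of $E$. In particular, $p\in\{3,5\}$ and $C\cap D=\emptyset$. Let $D$ be a $q$-circuit, where possibly $q=p$. Let $M$ be the matroid of $E$ over $\mathbb Q$, with rank function $r$. Let $\kappa$ be the minimum of $r(X)+r(Y)-r(E)$ over the partitions $(X,Y)$ with $C\subseteq X$ and $D\subseteq Y$.

We begin as in the usual proof of Tutte's linking theorem. Apply the matroid intersection theorem to $M/C\setminus D$ and $M/D\setminus C$. It gives $Z\subseteq E\setminus(C\cup D)$ such that $C\cup Z$ and $D\cup Z$ are independent and

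$$|C|+|D|+|Z|=r(E)+\kappa.$$

Extend $C\cup D$ to a maximal independent subset $B$ of $C\cup D\cup Z$. Then $|Z\setminus B|\ge\kappa$. For $e\in Z\setminus B$, write

$$a_e=\sum_{i\in B}x_ia_i,\qquad\alpha_e:=\sum_{i\in C}x_ia_i.$$

The vectors $\alpha_e$ are independent, because $D\cup Z$ is.

Fix $e\in Z\setminus B$. Since $C\cup Z$ is independent, $x_d\ne0$ for some $d\in D$. The vector $x$ represents an element of $G(B)$. So by (a), the numbers $k_i:=px_i$ for $i\in C$ and $k_d:=qx_d$ are integers.

We now exchange $e$ into $B$ in two ways. If $x_j\ne0$, then $B-j+e$ is independent, and

$$\sum_{i\in B}\gamma_ia_i=\frac{\gamma_j}{x_j}a_e+\sum_{i\in B-j}\Big(\gamma_i-\frac{\gamma_jx_i}{x_j}\Big)a_i\qquad\text{for all }\gamma\in\mathbb Q^B. \tag{10}$$

First take $j\in C$ with $x_j\ne0$. Let $\gamma$ be supported on $C$ and represent the element of $G(C)$ with $\gamma_j=1/p$. Then (10) gives an element of $G(B-j+e)$ whose entry at $d$ is $-k_d/(qk_j)$. As $B-j+e$ contains $D$, this entry lies in $\frac1q\mathbb Z$. So $k_j$ divides $k_d$.

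Next take $j=d$. Let $\gamma$ be supported on $D$ and represent the element of $G(D)$ with $\gamma_d=1/q$. Then (10) gives an element of $G(B-d+e)$ with entries $-k_i/(pk_d)$ for $i\in C$. As $B-d+e$ contains $C$, these entries form an element of $G(C)$, by (3). So $k_d$ divides every $k_i$.

Thus $k_i\in\{0,\pm k_d\}$ for all $i\in C$. Since $\alpha_e\neq0$, the vector $(k_i/(pk_d))_{i\in C}$ represents a nonzero element of $G(C)$. It has full support, so all its entries are $\pm1/p$.

If $p=5$, this contradicts (c). Hence $Z\setminus B=\emptyset$ and $\kappa=0$. If $p=3$, this vector is determined by $C$ up to sign. So all the $\alpha_e$ are parallel, and $\kappa\le1$. □

## 5. Proof of Corollary 2 and Theorems 3 and 4

*Proof of Corollary 2.* (i) Each vertex of $P$ has the form $B^{-1}\beta$, with $B$ a basis of $E(A)$ and $\beta$ integral. By (a), $30B^{-1}$ is integral. By (3), every $\lambda$ in (4) is a sum of multiplier vectors of the stated kinds, with disjoint supports. Their right-hand sides add up to a nonnegative number with fractional part $\rho(\lambda)$. So their inequalities imply the one for $\lambda$.

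(ii) Say that $g\in\mathbb Z^n$ *conforms* to $h\in\mathbb Z^n$ if $a_eg$ lies between $0$ and $a_eh$ for every $e\in E(A)$. A nonzero vector $g$ is a *Graver vector* if only $0$ and $g$ conform to it. Every integral vector is a sum of Graver vectors conforming to it. Applying this to the difference between $x$ and a better integral point, we obtain a feasible improving Graver vector. It remains to show that $|a_eg|\le5$ for every Graver vector $g$ and every $e\in E(A)$.

Change signs so that $a_jg\ge0$ for all $j$, and suppose $a_eg\ge6$. Let $Q$ be defined by

$$1\le a_ex\le a_eg-1,\qquad0\le a_jx\le a_jg\quad(j\ne e).$$

It contains $g/2$ and no integral point. Consider an inequality for $Q$ as in (i), scaled to read $\sum\mu_is_i\ge\rho$ with $\mu_i,\rho\in\{0,\dots,p-1\}$. Its left-hand side is congruent to $\rho$ modulo $p$ at both $0$ and $g$.

If the inequality uses no bound on $e$, then both values are nonnegative, and hence at least $\rho$. Otherwise it uses exactly one bound on $e$. The slack of this bound is $-1$ at one of the two points and at least 5 at the other. So one value exceeds $-p$ and the other is at least $p$. They are therefore at least $\rho-p$ and $\rho+p$. In both cases the inequality holds at $g/2$. By (i), $Q_I\ne\emptyset$, a contradiction.

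(iii) Let $J$ be the set of columns. We look for $x$ with entries $\pm1$ on $J$ and $0$ elsewhere such that $\|Ax\|_\infty\le5$. Suppose that such a vector $x$ satisfies the bound on the first $i-1$ rows. Write $x=g_1+\dots+g_t$ with conforming Graver vectors, and consider

$$x-2(g_1+\dots+g_j),\qquad j=0,\dots,t.$$

Each of these vectors has entries $\pm1$ on $J$ and $0$ elsewhere, and satisfies the bound on the first $i-1$ rows. The value of row $i$ moves from $a_ix$ to $-a_ix$ in steps of size at most 10. So one of the vectors satisfies the bound on row $i$ as well. □

*Proof of Theorem 3.* Sufficiency is Lemma 10. Conversely, let $A$ have the EJ property, and let $B$ be a basis of $E(A)$ with $|\det B|=\Delta\ge2$. By Cramer's rule and the total unimodularity of $U$, the last unit vector equals $\sum_{e\in B}\lambda_ea_e$ with $\lambda_e\in\{0,\pm1/\Delta\}$. So $\lambda$ generates $G(B)$. Condition (a) gives $\Delta\in\{2,3,5\}$, and (c) excludes $\Delta=5$. □

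*Proof of Theorem 4.* Every nonzero subdeterminant of $A$ is a power of $p$, up to sign. So the case $p>5$ follows from (a).

Let $p=5$, and suppose that $A$ has the EJ property and that a basis $B$ of $E(A)$ contains a 5-circuit $\{e,f\}$. Some row of $B^{-1}$ has entries in $\frac15\mathbb Z\setminus\mathbb Z$ at $e$ and $f$. These entries are ratios of subdeterminants, so both are $\pm\frac15$. This contradicts (3) and (c). Hence $A$ is totally unimodular.

Now let $p=3$, and suppose first that $A$ has the form (2). Let $(x^1,\dots,x^k,z)\in P'$, and put $t_i=w_iz$. Let $Q_i$ be the polyhedron of Lemma 10 for $(U_i\ \ 3d_i)$, with the bounds of block $i$. Substituting $t=w_iz$ turns each Chvátal inequality for $Q_i$ into one for $P$. So $(x^i,t_i)\in Q_i'$. By Lemma 10, this point is the mean of a distribution on the integral points of $Q_i$ with last coordinate in $\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$.

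By total unimodularity, $z$ is the mean of a random integral vector $\hat z$ that satisfies the bounds on $z$ and $W_0z$, and has $w_i\hat z\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ for all $i$. A distribution on these two values is determined by its mean. We can therefore sample each block conditioned on its last coordinate being $w_i\hat z$. This gives a random integral point of $P$ with mean $(x^1,\dots,x^k,z)$, so $P'=P_I$.

Conversely, suppose that $A$ has the EJ property. The form (2) is preserved by direct sums, so we may assume that $A$ is connected. All nonzero subdeterminants are odd, so the matroid of $E(A)$ is binary, and hence regular. Binary matroids are uniquely representable [15]. Thus there are a totally unimodular matrix $\tilde A$ and positive numbers $\omega_e$, $e\in E(A)$, with

$$a_{ij}=\tilde a_{ij}\,\omega_i/\omega_j.$$

Any two elements $e,f$ lie in a common cocircuit. Let $x$ be a primitive vector on which the complementary hyperplane vanishes. Then $\omega_e/\omega_f=|a_ex|/|a_fx|$. The vector $x/(a_ex)$ is a column of the inverse of a basis of $E(A)$, so $|a_ex|\in\{1,3\}$, and likewise for $f$. After scaling we may assume that every $\omega_e$ is 1 or 3. Grouping the rows and columns by $\omega$, and using that $A$ is integral, we obtain

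$$A=\begin{pmatrix}U&3D\\0&W_0\end{pmatrix},\qquad\tilde A=\begin{pmatrix}U&D\\0&W_0\end{pmatrix}.$$

Split $U$ into blocks $U_i$ according to the components of the bipartite graph of its nonzero entries. Let $D_i$ consist of the corresponding rows of $D$. We claim that each $D_i$ has rank at most 1.

Otherwise, among the pairs of rows in one block whose $D$-parts are independent, choose a pair at minimum distance. Let $r_0,c_1,r_1,\dots,c_m,r_m$ be a shortest path between them. By minimality, the rows $r_1,\dots,r_{m-1}$ have zero $D$-part. Let $B$ consist of these rows and the unit vectors of the columns of $U$ other than $c_2,\dots,c_m$.

Since the path is induced, $B$ is a basis of the lattice of integral vectors supported on the columns of $U$. In this basis, the $U$-parts of $r_0$ and $r_m$ both have coefficient $\pm1$ on the unit vector of $c_1$. So the independent family $B+r_0+r_m$ contains two distinct 3-circuits through that unit vector. This contradicts (b).

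Hence $D_i=d_iw_i$, where $d_i$ and $w_i$ are zero or are, up to sign, a column and a row of $D_i$. Up to signs and zero rows or columns, the matrices required to be totally unimodular in (2) are then submatrices of $\tilde A$. □
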